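# Stochastic localization and the critical depth of deep neural collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Neural Collapse (DNC) is the concentration of a classifier's hidden representations on the vertices of a regular simplex. The Deep Recursive Feature Machine (Deep RFM), which alternates random feature maps with projections onto the average gradient outer product (AGOP), has been proposed as a data-dependent model of DNC. Its analysis requires at least as many neurons per layer as samples. It does not say how the depth of collapse depends on the labels, or what happens to unseen data. We answer both questions for Deep RFM with width $m$ far below the sample size $N$, random Fourier features of two scales, and a general distribution with noisy labels in $K$ classes. With the square loss, DNC occurs at every ratio $m/N$, but not before about

$$L_*=\frac{2N\,H(y\mid x)}{m\,(K-1)}$$

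layers, where $H(y\mid x)$ is the conditional entropy of the label. With the cross-entropy loss, we find the limiting joint law of the features across layers. It is a stochastic localization process in which depth plays the role of time. For two classes, or for exchangeable classes, the depth of collapse is asymptotically equal to $L_*$. Test points collapse onto the same simplex: each behaves like a training point whose label has been redrawn from the posterior.

## 1 Introduction

In many trained classifiers, the last-layer features of each class concentrate at one point, and these points form a simplex equiangular tight frame (ETF) [Papyan et al., 2020]. This structure develops gradually over the layers [He and Su, 2023; Rangamani et al., 2023], and it appears later when more labels are corrupted [Galanti et al., 2022a]. Unconstrained features models cannot describe this dependence, because they contain no data.

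Beaglehole et al. [2024] proposed Deep RFM as a setting in which the data does matter. They showed experimentally that it collapses. They also proved approximate collapse in a linearized model whose feature Gram matrices have full rank. This requires width at least $N$, and in that regime one linear regression already collapses any labelling. Their experiments use $N=50{,}000$ and widths 1024 or 4096. Three questions remain open:

1. Does collapse occur when every layer is too narrow to produce it by linear regression?
2. Which property of the data determines the number of layers needed?
3. What does collapse do to points outside the training set?

We answer these questions for Deep RFM with a nonlinear predictor kernel and cosine features of two frequency scales. First, DNC occurs at every ratio $m/N$, for arbitrary class proportions, and the depth it needs is bounded below by the entropy of the labels (Section 4). Second, with the cross-entropy loss, the features converge to an explicit process in the rescaled depth $lm/N$. For binary or exchangeable classes, this process attains the entropy bound, including its constant (Section 5). Third, unlabelled training and test features have the same limiting law. Depth therefore turns a Bayes-optimal classifier into a sampler from the label posterior (Section 6).

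The proofs rest on an information identity. Each layer reveals about $m(K-1)/(2N)$ nats about a training sample, and it lowers the cross-entropy by the same amount. All the revealed information is thus spent on the label. None remains to distinguish a training input from a test input.

## 2 Related work

**Neural collapse.** Much of the theory treats the features as free variables [Mixon et al., 2020; Súkeník et al., 2023]. Results that involve the data cover wide networks [Jacot et al., 2025], mean-field networks [Wu and Mondelli, 2025], and global optima of deep residual networks [Súkeník et al., 2025]. Layerwise laws are known for linear networks with structured inputs [Wang et al., 2025; Gawade et al., 2026]. To our knowledge, no earlier result gives a sharp depth of collapse for a nonlinear learning algorithm on a general distribution.

**Collapse and generalization.** Galanti et al. [2022b] transfer collapse to test data when the generalization gap is small. Here the gap is of order one. Hui et al. [2022] call the concentration of test features on $K$ points *weak test collapse*, and do not observe it in networks trained by SGD. We prove an asymptotic form of it for Deep RFM, whereas their definition keeps $N$ fixed. Nakkiran and Bansal [2020] conjecture that interpolating classifiers behave like posterior samplers, and prove a version of this for the nearest neighbor rule.

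**AGOP feature learning.** RFM is due to Radhakrishnan et al. [2024], and Deep RFM to Beaglehole et al. [2023]. Recent guarantees concern one AGOP step [Zhu et al., 2026] or linear RFM [Cheng et al., 2026]. Didisheim et al. [2022] study related stacks of random feature regressions. Our features correspond to the spiky-smooth kernels of Haas et al. [2023].

**Techniques.** We use the kernel linearization of El Karoui [2010] and the leave-one-out method of El Karoui et al. [2013] and Sur and Candès [2019]. The one-layer equations in Lemma B.1 are matrix versions of theirs. The gain of half a nat per parameter goes back to Wilks [1938], and per-sample information bounds appear in Bu et al. [2020]. Stochastic localization is due to Eldan [2013]. We use its formulation by El Alaoui and Montanari [2022].

## 3 Background and definitions

### 3.1 Notation

Let $(x,y)\sim P$, where $x\in\mathbb R^d$ and $y\in\{e_1,\dots,e_K\}$. Write $\eta(x)=\mathbb E[y\mid x]$ and $H=H(y\mid x)$, measured in nats. We draw $2N$ independent samples. The first $N$ form the training set and the others form the test set.

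**Assumption 3.1.** The law of $x$ has no atoms, and $\mathbb E|\log\eta_c(x)|<\infty$ for every class $c$.

This covers nondegenerate Gaussian mixtures, and any atomless input distribution with uniform label noise. We call the classes *exchangeable* if the law of $\eta(x)$ is invariant under permutations of its coordinates. Balanced deterministic labels corrupted by uniform noise are an example.

Put $k=K-1$ and $V=\mathbf 1^\perp\subset\mathbb R^K$. Let $\Pi$ be the orthogonal projection onto $V$, let $\bar y=\Pi y$, and let $p(\cdot)$ be the softmax. Output-space matrices act on $V$ and are extended by zero on $\mathbf 1$. A scalar added to a matrix denotes a multiple of the identity. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

### 3.2 Average gradient outer product

The AGOP of a $V$-valued predictor $f$ on inputs $u_1,\dots,u_N$ is

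$$M=\frac1N\sum_{i=1}^N \partial f(u_i)^\top\partial f(u_i),$$

where $\partial f$ is the Jacobian. Our predictors are kernel machines with the kernel

$$\kappa(u,v)=m\,\psi(u^\top v/m),\qquad \psi(s)=s+\sum_{j\ge2}c_js^j .$$

Here $c_j\ge0$ and $\psi$ is entire. Examples are the linear kernel and $\psi(s)=e^s-1$. We set $\lambda=\psi(1)-1$.

### 3.3 Deep RFM

Each feature map $\Phi_l$ consists of independent random Fourier features $\sqrt2\cos(\omega^\top z+b)$, with $b$ uniform on $[0,2\pi]$ [Rahimi and Recht, 2007]. It has $D$ *smooth* units with $\omega\sim\mathcal N(0,I)$ and $m$ *rough* units with $\omega\sim\mathcal N(0,\Omega^2I)$. The rough units realize at finite width the identity term in the feature kernel of Beaglehole et al. [2024]. We write $a=m/N$.

> **Algorithm 1 (Deep RFM).** Set $z_0(x)=x$. For $l=1,2,\dots$:
>
> 1. Compute $u_l(x)=\Phi_l(z_{l-1}(x))$.
> 2. Let $f_l$ minimize $\frac1N\sum_{i\le N}\ell(f(u_l(x_i)),y_i)+\frac\gamma2\|f-f_l^0\|_\kappa^2$ over $V$-valued $f$.
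> 3. Compute the AGOP $M_l$ of $f_l$.
> 4. Set $z_l(x)=(M_l+N^{-2})^{1/2}u_l(x)$.

We consider two losses.

- The *square loss* is $\ell(\theta,y)=\frac12|\theta-\bar y|^2$. We take $f_l^0=0$, $\gamma\ge0$ and $\gamma+\lambda>0$. The value $\gamma=0$ means minimum-norm interpolation.
- The *cross-entropy* is $\ell(\theta,y)=-y^\top\log p(\theta)$. We take $\gamma>0$ and $f_l^0(u)=W_0^\top u$, where $W_0$ has fresh independent $\mathcal N(0,\nu/(\gamma N))$ entries and $\nu\in\{0,1\}$.

The case $\nu=0$ is ordinary weight decay, and we also set $\nu=0$ for the square loss. The case $\nu=1$ is weight decay towards a random initialization [Osband et al., 2018]. As in the analysis of Beaglehole et al. [2024], a fixed scaling replaces the normalization of the features. The term $N^{-2}$ serves only to keep the projection injective.

A statement holds in the *proportional limit* if its probability tends to one as $\Omega\to\infty$, then $N\to\infty$ with $a$ fixed, then $D\to\infty$. It holds in the *narrow limit* if we further let $a\to0$ and, when $\nu=0$, finally $\gamma\to0$. Inner limits are lower limits. Convergence means that, for each $\varepsilon>0$, being within $\varepsilon$ of the target holds in this sense. For probability laws we use the bounded Lipschitz distance.

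### 3.4 Deep Neural Collapse

The projected features $z_l$ have asymptotically isometric coordinates in $V$.

**Lemma 3.2.** *There are $V$-valued affine functions $\theta_l$ of $u_l$, defined in Appendix A, such that in the proportional limit*

$$\frac1{N^2}\sum_{i,j\le2N}\Big(|z_l(x_i)-z_l(x_j)|-|\theta_l(x_i)-\theta_l(x_j)|\Big)^2\to0 .$$

*On the test set, $f_l(u_l(x))-\theta_l(x)\to0$ in mean square.*

We therefore describe the geometry of layer $l$ through $\theta_l$.

**Definition 3.3.** Layer $l$ is *$\varepsilon$-collapsed* if, for some $s>0$, all but an $\varepsilon$ fraction of the training points satisfy $|\theta_l(x_i)/s-\bar y_i|\le\varepsilon$.

The vectors $\Pi e_c$ form a simplex ETF. The definition thus expresses both within-class variability collapse (DNC1) and the ETF property (DNC2).

## 4 Narrow Deep RFM collapses at a depth of order $N/m$

We start with the square loss, which is the loss of the original algorithm.

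**Theorem 4.1 (Collapse at every aspect ratio).** *Consider the square loss, any $a>0$, and*

$$q=1-\frac{a}{1+a+\gamma+a\lambda}.$$

*For every $l\ge1$ and $\varepsilon>0$, in the proportional limit,*

$$\frac1N\sum_{i\le N}|\theta_l(x_i)-\bar y_i|^2\le\big(1-\mathbb E|\eta(x)|^2\big)\,q^l+\varepsilon .$$

DNC1 and DNC2 are approached geometrically. There is no rank assumption, no balance assumption, and no smallness condition on $\lambda$. For small $a$, a depth of order $(N/m)\log(1/\varepsilon)$ gives $\varepsilon$-collapse. The factor $N/m$ is necessary.

**Theorem 4.2 (Entropy bound on the depth).** *Let $a,\varepsilon\le\frac12$. Put $C_0=4$ for the square loss and $C_0=\gamma^{-2}$ for the cross-entropy. Let $h_2$ be the binary entropy function. If*

$$l<\frac{2N}{m(K-1)}\cdot\frac{H-h_2(\varepsilon)-\varepsilon\log(K-1)}{1+C_0a},$$

*then, in the proportional limit, layer $l$ is not $\varepsilon$-collapsed.*

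This applies even when every predictor $f_l$ interpolates the labels. The reason is that the AGOP passes on only the linear part of the predictor, which has about $m(K-1)$ parameters. Both theorems are proved in Appendix D.

## 5 Depth in Deep RFM is stochastic localization

We now turn to the cross-entropy loss, for which we determine the limiting law of the features.

### 5.1 The limiting process

Suppose that we observe $x$ and $Sy+Z$, where $S\succeq0$ and $Z\sim\mathcal N(0,S)$ is independent of $(x,y)$. By Bayes' rule, the posterior of $y$ is $p(\Lambda)$, where

$$\Lambda=\Pi\Big(\log\eta(x)+Sy+Z-\tfrac12\operatorname{diag}S\Big).\tag{1}$$

The mean posterior covariance is

$$\Gamma(S)=\mathbb E\big[\operatorname{diag}p(\Lambda)-p(\Lambda)p(\Lambda)^\top\big].$$

It satisfies $0\prec\Gamma(S)\preceq I$ on $V$. The integrand has bounded first and second derivatives in $\Lambda$, so Gaussian interpolation shows that $\Gamma$ is Lipschitz. The equation

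$$S'(t)=\big(\Gamma(S(t))+\nu\gamma\big)^{-1},\qquad S(0)=0,\tag{2}$$

therefore has a unique solution on a maximal interval $[0,t_*)$. If $t_*<\infty$, then $\|S(t)\|\to\infty$ as $t\uparrow t_*$.

Let $Z_t$ be a centered Gaussian process, independent of $(x,y)$, with independent increments and covariance $S(t)$. Define $\Lambda_t$ by (1) with $S(t)$ and $Z_t$. Then $p(\Lambda_t)$ is a stochastic localization of the distribution $\eta(x)$. Finally, let $y'$ be a second label with law $\eta(x)$, independent of $y$ and $(Z_t)$ given $x$.

**Theorem 5.1 (Main theorem).** *Consider the cross-entropy loss. Fix $0<t_1<\dots<t_n<t_*$ and let $l_j=\lceil t_jN/m\rceil$. In the narrow limit:*

1. *On the training set, the empirical law of $(x_i,y_i,\theta_{l_1}(x_i),\dots,\theta_{l_n}(x_i))$ converges to the law of $(x,y,\Lambda_{t_1},\dots,\Lambda_{t_n})$.*
2. *On the test set, it converges to the law of $(x,y',\Lambda_{t_1},\dots,\Lambda_{t_n})$.*
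3. *The training cross-entropy of $\theta_{l_j}$ converges to $h(t_j)$, where*

$$h(t)=H(y\mid x,\Lambda_t)=H-\frac12\int_0^t\operatorname{tr}\Big[\Gamma(S(s))\big(\Gamma(S(s))+\nu\gamma\big)^{-1}\Big]ds .$$

*In particular, ordinary weight decay gives $h(t)=H-(K-1)t/2$.*

The proof is in Appendix D. We outline it for $\nu=0$. In one layer, the rough units give a test point Gaussian noise. They give a training point noise of the same law, together with a drift towards its label. The Kullback–Leibler divergence between the two moves is about $ak/2$, whatever the distribution. Summing over layers gives

$$\frac{lak}2\approx I(y;\text{trajectory}\mid x)+\mathrm{KL}(\text{training trajectory}\,\|\,\text{test trajectory}),$$

where the last term compares trajectories without their labels.

A Wilks-type expansion shows that the training loss falls by at least about $lak/2$. It cannot fall by more than the mutual information. The last term is therefore negligible, and $p(\theta_l)$ must be close to the posterior of $y$ given the entire trajectory. Computing this posterior gives (1) and (2).

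### 5.2 The critical depth

**Corollary 5.2 (Sharp depth of collapse).** *Let $\nu=0$. Suppose that $K=2$ or that the classes are exchangeable. Then $t_*=2H/(K-1)$. For every $\delta>0$ and every sufficiently small $\varepsilon>0$, the first $\varepsilon$-collapsed layer $L_\varepsilon$ satisfies, in the narrow limit,*

$$(1-\delta)\,\frac{2NH}{m(K-1)}\le L_\varepsilon\le\frac{2NH}{m(K-1)}.$$

Here the distribution enters only through $H$. Collapse is complete when the network has stored the $NH$ nats of label noise, at half a nat per parameter. This gives, for Deep RFM, a quantitative form of the observation that label noise delays collapse [Galanti et al., 2022a].

With weight decay towards the initialization, collapse needs no symmetry.

**Corollary 5.3 (Collapse for general distributions).** *Let $\nu=1$. Then $t_*=\infty$, and $\gamma\Lambda_t/t\to\bar y$ in probability as $t\to\infty$. Hence, for every $\varepsilon>0$ and every sufficiently large $t$, layer $\lceil tN/m\rceil$ is $\varepsilon$-collapsed in the narrow limit.*

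## 6 Collapse on unseen data

By part 2 of Theorem 5.1, a test point moves as if it carried a training label. Given $x$, this label is independent of the true one. Let $\hat y$ be the class with the largest coordinate of $\theta_{\lceil tN/m\rceil}(x)$.

**Corollary 6.1 (Test collapse).** *In the setting of Corollary 5.2 or 5.3, the following hold for the limiting test distribution.*

1. *As $t\downarrow0$, the test error tends to the Bayes error $1-\mathbb E\max_c\eta_c(x)$.*
2. *As $t\uparrow t_*$, the rescaled test features concentrate on the same $K$ ETF vertices as the training features.*
3. *As $t\uparrow t_*$, the law of $(x,\hat y)$ tends to $P$, and the test error tends to $1-\mathbb E|\eta(x)|^2$.*

Part 3 is distributional generalization in the sense of Nakkiran and Bansal [2020]. The final error equals that of the nearest neighbor rule, which is at most twice the Bayes error [Cover and Hart, 1967]. For example, with two classes and 10% label noise, the test error rises from 10% to 18% while DNC forms. The collapsed geometry transfers to new data, at an exactly known cost in accuracy.

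## 7 Conclusion

In narrow Deep RFM, DNC is the gradual storage of label noise. Its depth is bounded below by the label entropy. With the cross-entropy loss, the training and test features follow a stochastic localization process.

The results have limits. They are asymptotic, with no rates in $\Omega$, $N$ or $D$. They use two separated frequency scales, which makes the predictor kernel act through its linearization. The sharp constant and the test law are proved only for the cross-entropy. Single-scale features, ReLU features and networks trained by backpropagation remain open.

## A The AGOP features are those of a linear probe

Throughout the appendices, $\langle\cdot\rangle$ denotes an average over the training index $i$. Asymptotic notation in $N$ is in probability, with $a,\gamma,D$ and the depth fixed. Constants in asymptotic notation in $a$ may depend on $\gamma$, but not on $N$ or $D$.

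### A.1 The limit $\Omega\to\infty$

In the *ideal model*, the phases of the rough units at the $2N$ sample points are replaced by fresh independent uniform variables. We claim that, at fixed $N$ and depth, the joint law of all features converges weakly to that of the ideal model as $\Omega\to\infty$.

Suppose this holds up to layer $l-1$, and write $z_i=z_{l-1}(x_i)$. For a nonzero $n\in\mathbb Z^{2N}$, the conditional Fourier coefficient of the phases of one rough unit has modulus at most

$$\exp\Big(-\tfrac12\Omega^2\big|\textstyle\sum_in_iz_i\big|^2\Big).$$

In the ideal model, $\sum_in_iz_i\ne0$ almost surely. For $l=1$ this holds because the $x_i$ are independent and atomless. For $l>1$ it holds because the rough coordinates are independent and atomless, and $M_{l-1}+N^{-2}$ is invertible. The coefficient therefore tends to zero in probability.

Different units are conditionally independent, and $z_l$ is an almost surely continuous function of the features and $W_0$. This proves the claim. When $\gamma=0$, continuity requires an invertible kernel matrix. Its determinant is analytic in the phases and, by (4) below, not identically zero for large $N$.

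From now on we work in the ideal model. The rough features $\xi_i\in\mathbb R^m$ of each layer then have i.i.d. bounded entries with mean zero and variance one, independent of the past.

### A.2 The linear probe

We define an effective loss $\tilde\ell$. For the square loss, let $\tilde\ell=\ell$, and from now on write $\gamma$ for the effective ridge $\gamma+a\lambda>0$. For the cross-entropy, let $\mu=a\lambda/\gamma$ and

$$\tilde\ell(\theta,y)=\min_{v\in V}\Big\{\ell(\theta+v,y)+\frac{|v|^2}{2\mu}\Big\},$$

with $\tilde\ell=\ell$ if $\mu=0$.

Put $r=-\nabla\tilde\ell$ and $C=\nabla^2\tilde\ell$. In both cases $0\le\tilde\ell\le\ell$, $0\preceq C\preceq I$, and $C$ is Lipschitz. For the cross-entropy, $r=y-p(\theta+\mu r)$. Hence, uniformly in $\theta$ and with $p=p(\theta)$,

$$\tilde\ell=\ell+O(a),\qquad r=y-p+O(a),\qquad C=\operatorname{diag}p-pp^\top+O(a).\tag{3}$$

Let $\phi_i$ consist of the $D$ smooth features of sample $i$ and the constant $\sqrt{c_2}$. Put $\tilde u_i=(\phi_i,\xi_i)$, and extend $W_0$ by a zero row. Let $W$ minimize

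$$J(W)=\big\langle\tilde\ell(W^\top\tilde u_i,y_i)\big\rangle+\frac\gamma2|W-W_0|^2 .$$

We define $\theta_l=W^\top\tilde u_l$, and let $J_l$ be the minimum value. We split $W=(A;B)$ and $W_0=(A_0;B_0)$ into smooth and rough rows.

**Proof of Lemma 3.2.** We use Theorem 2.1 of El Karoui [2010] in the following form. Let $\Xi$ be an $n\times m$ matrix with i.i.d. bounded, centered entries of variance one, where $n\asymp m$. For a smooth $F$ applied entrywise, in operator norm,

$$F\Big(\frac{\Xi\Xi^\top}m\Big)=\Big(F(0)+\frac{F''(0)}{2m}\Big)\mathbf 1\mathbf 1^\top+F'(0)\frac{\Xi\Xi^\top}m+\big(F(1)-F(0)-F'(0)\big)I+o(1).$$

Let $\mathsf G_{ij}=u_i^\top u_j/m$ for $i,j\le2N$. The smooth units change each entry by $O(1/m)$. Beyond the linear term, this changes $F(\mathsf G)$ by $O(N^{-1/2})$ in Frobenius norm. Thus, in operator norm,

$$\psi(\mathsf G)=\mathsf K+o(1),\qquad \mathsf K:=\mathsf G+\frac{c_2}m\mathbf 1\mathbf 1^\top+\lambda I,\qquad \psi'(\mathsf G)-\mathbf 1\mathbf 1^\top=O(1).\tag{4}$$

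Write

$$f_l(v)=W_0^\top v+\sum_{j\le N}\alpha_j\psi(u_j^\top v/m),\qquad W=W_0+\frac1m\sum_{j\le N}\tilde u_j\tilde\alpha_j^\top,$$

where $\tilde\alpha_j=(a/\gamma)\,r(\theta_l(x_j),y_j)$. We claim that $|\alpha|=O(\sqrt N)$ and $|\alpha-\tilde\alpha|=o(\sqrt N)$. In proving this we restrict all matrices to the training set.

For the square loss, $\alpha$ and $\tilde\alpha$ solve the same ridge system, with kernel matrices $\psi(\mathsf G)$ and $\mathsf K$ respectively. The inverses are bounded, so the claim follows from (4).

For the cross-entropy, $\alpha=-(a/\gamma)\nabla\ell(\mathsf F)$ and $\tilde\alpha=-(a/\gamma)\nabla\ell(\tilde{\mathsf F})$, where $\mathsf F=f_l^0+\psi(\mathsf G)\alpha$ and $\tilde{\mathsf F}=f_l^0+\mathsf K\tilde\alpha$. The gradient is bounded. Since $\ell$ is convex and 1-smooth, and $\mathsf K\succeq0$,

$$\frac\gamma a|\alpha-\tilde\alpha|^2\le-\operatorname{tr}\big[(\alpha-\tilde\alpha)^\top(\mathsf F-\tilde{\mathsf F})\big]\le\|\psi(\mathsf G)-\mathsf K\|\,|\alpha|\,|\alpha-\tilde\alpha| .$$

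This proves the claim.

Let $\hat W=W_0+m^{-1}\sum_ju_j\alpha_j^\top$. Then

$$\partial f_l(u_i)v=\hat W^\top v+\sum_{j\le N}\big(\psi'(\mathsf G_{ij})-1\big)\alpha_j\frac{u_j^\top v}m .$$

By (4), the mean square of the last sum over $i$ is $O(N^{-1})\sum_j|\alpha_j|^2(u_j^\top v/m)^2$. Its average over $v=u_1,\dots,u_{2N}$ is $O(1/N)$, since $\|\mathsf G\|=O(1)$. By the claim, $\hat W^\top u_j=\theta_l(x_j)-\theta^0+o(1)$ in mean square, where $\theta^0$ is the intercept of the probe.

The vectors $z_l(x_j)$ have the same Gram matrix as

$$\tilde z_j=\Big(N^{-1/2}\big(\partial f_l(u_i)u_j\big)_{i\le N},\ N^{-1}u_j\Big).$$

We have shown that $\tilde z_j=\iota(\theta_l(x_j)-\theta^0)+o(1)$ in mean square, where $\iota\theta=(N^{-1/2}(\theta,\dots,\theta),0)$ is an isometry. This gives the first assertion. The second follows from the claim and the test–training block of (4). ∎

The joint law of Gaussian projections depends only on the Gram matrix. We may therefore generate the next smooth features from the $\tilde z_j$. In mean square they equal $\sqrt2\cos(\omega^\top\theta_l(x_j)+b)+o(1)$, where $\omega\sim\mathcal N(0,I_V)$ and the uniform phase $b$ are independent of the past.

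Consequently, in layer $l$ we have $A^\top\phi_i=g_l(\theta_{l-1}(x_i))+o(1)$ in mean square. Here $g_l$ is a constant plus a sum of $D$ cosines, and $\theta_0(x)=x$.

## B The law of one layer

Let $U_i=\tilde u_i\otimes I_V$, so that $W^\top\tilde u_i=U_i^\top W$ when $W$ is viewed as a vector. Let $r_i$ and $C_i$ be the values of $r$ and $C$ at sample $i$. The Hessian of $J$ at its minimizer is $\mathcal A=\gamma+\langle U_iC_iU_i^\top\rangle$. Define

$$\tau_l=N^{-1}\operatorname{Tr}\mathcal A^{-1},\qquad Q_l=B^\top B,$$

where $\operatorname{Tr}$ sums the diagonal $k\times k$ blocks.

Fix a depth $L$. Consider the training and test empirical laws of $(x,y,\theta_1,\dots,\theta_L)$, together with $(g_l,\tau_l,Q_l,J_l)_{l\le L}$. The proof below shows that this tuple is tight as $N\to\infty$. We call a subsequential limit in distribution a *limit network*, and denote its two laws by $P_{\rm tr}$ and $P_{\rm te}$. For a limit network, $\mathbb E$ and $\mathbb P$ refer to $P_{\rm tr}$, and we set

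$$R_l=\mathbb E\,r(\theta_l,y)r(\theta_l,y)^\top,\qquad\mathcal L_l=\mathbb E\,\tilde\ell(\theta_l,y).$$

**Lemma B.1.** *Every limit network almost surely has the following properties.*

*(a) Under $P_{\rm tr}$, $(x,y)\sim P$ and*

$$\theta_l=g_l(\theta_{l-1})+G_l+\tau_l\,r(\theta_l,y),\tag{5}$$

*where the $G_l\sim\mathcal N(0,Q_l)$ are independent of each other and of $(x,y)$. Under $P_{\rm te}$, the same holds without the last term.*

*(b) With $C=C(\theta_l,y)$ and $\hat C_l=\mathbb E\,C(I+\tau_lC)^{-1}$,*

$$\tau_l(\hat C_l+\gamma)=aI,\qquad aQ_l=\tau_l(R_l+\nu\gamma)\tau_l .$$

*(c) $J_l\ge\mathcal L_l+\frac{\nu a}2\operatorname{tr}[R_l(R_l+\gamma)^{-1}]$.*

*Training averages of continuous functions of $(\theta_l,y)$ with at most quadratic growth converge along with the laws.*

**Proof.** Drop the index $l$. Condition on the data, the earlier layers and the smooth units. We write $\tilde O$ for bounds that hold up to powers of $\log N$, with probability $1-O(N^{-10})$. The feature matrix has norm $O(\sqrt N)$. Comparison with $W=0$ gives $|W|=O(1)$ and $\langle|r_i|^2\rangle\le2\langle\tilde\ell\rangle=O(1)$.

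*Step 1: removing one sample.* Let $W^{(i)}$ minimize $J$ with the $i$-th term deleted, and let $\mathcal A_i$ be the Hessian of that objective at $W^{(i)}$. Both are independent of $\xi_i$. The Hanson–Wright and Hoeffding inequalities give

$$\tau^{(i)}:=N^{-1}U_i^\top\mathcal A_i^{-1}U_i=N^{-1}\operatorname{Tr}\mathcal A_i^{-1}+\tilde O(N^{-1/2}),$$

$$N^{-1}U_j^\top\mathcal A_i^{-1}U_i=\tilde O(N^{-1/2})\qquad(j\ne i).$$

By convexity, the equation $s=U_i^\top W^{(i)}+\tau^{(i)}r(s,y_i)$ has a unique solution, and $r(s,y_i)=\tilde O(1)$. Set

$$\tilde W=W^{(i)}+N^{-1}\mathcal A_i^{-1}U_i\,r(s,y_i).$$

Then $U_i^\top\tilde W=s$, and the first-order terms in $\nabla J(\tilde W)$ cancel. What remains is $N^{-1}\sum_{j\ne i}U_j\epsilon_j$, where

$$|\epsilon_j|=O\big(|U_j^\top(\tilde W-W^{(i)})|^2\big)=\tilde O(1/N).$$

Hence $|\nabla J(\tilde W)|=\tilde O(1/N)$. Strong convexity gives $|W-\tilde W|=\tilde O(1/N)$.

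It follows that $|W-W^{(i)}|$ and $\max_{j\ne i}|U_j^\top(W-W^{(i)})|$ are $\tilde O(N^{-1/2})$. Since $C$ is Lipschitz,

$$\|\mathcal A-\mathcal A_i-N^{-1}U_iC_iU_i^\top\|=\tilde O(N^{-1/2}).$$

The subtracted sample term has rank at most $k$, so $\tau^{(i)}=\tau+o(1)$. Put $G^{(i)}=B^{(i)\top}\xi_i$. Using the Woodbury formula for the second identity, we obtain, uniformly in $i$,

$$B^\top\xi_i=G^{(i)}+\tau r_i+o(1),\qquad N^{-1}U_i^\top\mathcal A^{-1}U_i=\tau(I+C_i\tau)^{-1}+o(1).\tag{6}$$

Also $|\theta_l(x_i)|=O(1+|G^{(i)}|)$, and $G^{(i)}$ has a bounded fourth moment. This gives tightness and the assertion about averages.

*Step 2: Gaussianity.* Minimize $J$ with one rough row constrained to be zero. This minimizer is independent of the corresponding feature column. The gradient of $J$ there is supported on that row, and is $\tilde O(N^{-1/2})$ by Hoeffding's inequality. By strong convexity, every row of $B$ is $\tilde O(N^{-1/2})$. The same then holds for $B^{(i)}$. By Lindeberg's theorem, the law of $G^{(i)}$ given $B^{(i)}$ is within $o(1)$ of $\mathcal N(0,Q)$.

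Let $F$ be bounded and Lipschitz, and let $w_i$ collect $x_i$, $y_i$ and the earlier $\theta$'s of sample $i$. Put

$$X_i=F(w_i,G^{(i)})-\mathbb E_{\xi_i}F(w_i,G^{(i)}).$$

Define $X_i^{(j)}$ in the same way, with sample $j$ also deleted. Step 1 gives $X_i-X_i^{(j)}\to0$ in $L^1$. The variable $X_i^{(j)}$ does not involve $\xi_j$, so it is orthogonal to $X_j$. Thus $\langle X_i\rangle\to0$ in $L^2$.

Together with (6) and induction on $l$, this proves (5). The rough features of the test points are independent of $B$, which gives the statement for $P_{\rm te}$.

*Step 3: identities.* Apply $N^{-1}\operatorname{Tr}$ to $\mathcal A^{-1}\mathcal A=I$ and use (6). This gives $\tau(\hat C+\gamma)=aI$.

The Jacobian of $W$ with respect to $W_0$ is $\gamma\mathcal A^{-1}$. For a standard Gaussian vector $Z$ and a Lipschitz vector field $F$, the second-order Stein formula [Bellec and Zhang, 2021] gives

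$$\mathbb E(Z^\top F-\operatorname{div}F)^2\le\mathbb E|F|^2+\mathbb E|\nabla F|^2 .$$

Apply this to each entry of $B^\top B_0$. The entries of $B_0$ have variance $\nu/(\gamma N)$, so $B^\top B_0=\nu\tau+O(N^{-1/2})$.

Stationarity reads $\gamma(B-B_0)=\langle\xi_ir_i^\top\rangle$. Multiply by $B^\top$, use (6), and integrate by parts in $G$:

$$\gamma(Q-\nu\tau)=\mathbb E[(G+\tau r)r^\top]=-Q\hat C+\tau R .$$

Since $(\hat C+\gamma)^{-1}=\tau/a$, this proves (b).

Part (c) is immediate for $\nu=0$. For $\nu=1$, the penalty $\frac\gamma2|B-B_0|^2$ tends to

$$\frac{ak}2+\frac\gamma2\operatorname{tr}\Big[\frac{\tau(R+\gamma)\tau}a-2\tau\Big]\ge\frac{ak}2-\frac{a\gamma}2\operatorname{tr}(R+\gamma)^{-1}=\frac a2\operatorname{tr}\big[R(R+\gamma)^{-1}\big],$$

where the inequality follows by completing the square. ∎

## C The gain of one layer

**Lemma C.1.** *Fix $a,\gamma,L$, a radius $\varrho$, and $\delta>0$. For all sufficiently large $D$, every limit network satisfies the following with probability at least $1-\delta$. Here $2\le l\le L$ and $\zeta_l=\mathbb P(|\theta_{l-1}|\ge\varrho)$.*

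*(a) For the square loss, $J_1\le\frac q2(1-\mathbb E|\eta|^2)+\delta$ and $J_l\le q\mathcal L_{l-1}+\zeta_l+\delta$.*

*(b) For the cross-entropy and $a\le1$, $J_1\le H+ak/2+\delta$ and*

$$J_l\le\mathcal L_{l-1}+\frac{\nu ak}2-\frac a2\operatorname{tr}\big[(R_{l-1}+\nu\gamma)(R_{l-1}+\gamma)^{-1}\big]+O(a^{3/2}+\zeta_l)+\delta .$$

**Proof.** We prove the bounds with training averages at finite $N$, and then pass to the limit. We use three facts.

*Approximation.* A continuous, compactly supported function $F$ is a uniform limit of functions with smooth, compactly supported Fourier transforms. Each of these has the form $\mathbb E[\beta(\omega,b)\sqrt2\cos(\omega^\top\theta+b)]$ with $\beta$ bounded. Take the rows of $A$ to be $\beta(\omega_j,b_j)/D$, with a zero row for the constant feature. Then $|A|^2=O(1/D)$, and the expected squared sampling error is $O(1/D)$ at every point.

For large $D$, therefore, $|A|$ and $\langle|A^\top\phi_i-F(\theta_{l-1}(x_i))|^2\rangle$ are arbitrarily small with high probability. The required $D$ does not depend on the law of $\theta_{l-1}$. We use only a fixed finite family of functions $F$, and absorb these errors in $\delta$.

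*Truncation.* Let $\chi:V\to[0,1]$ be continuous, compactly supported, and equal to one on the ball of radius $\varrho$. By convexity, $\tilde\ell(\chi v,y)\le\tilde\ell(v,y)+(1-\chi)\tilde\ell(0,y)$ for every $v$. Multiplying a candidate function by $\chi(\theta_{l-1})$ thus costs at most $\ell(0,y)\zeta_l$.

*Concentration.* By the envelope theorem, the gradient of $J_l$ with respect to the rough phases and the standardized entries of $W_0$ has expected squared norm $O(1/N)$. The Poincaré inequality shows that $J_l$ is within $o(1)$ of its mean over these variables. It therefore suffices to bound the expected objective at a candidate $(A,B)$.

*(a)* Use $F=\chi(\theta)\theta$ when $l\ge2$, and an approximation of $\Pi\eta$ when $l=1$. Let $r_i$ be the residual at $A^\top\phi_i$, and take $B=s\langle\xi_ir_i^\top\rangle$. Apart from the penalty on $A$, the expected objective is

$$\tfrac12\langle|r_i|^2\rangle\big(1-2sa+s^2a(1+a+\gamma)\big)+o(1).$$

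Choose $s=(1+a+\gamma)^{-1}$. Since $\gamma$ is the effective ridge, the bracket equals $q$.

*(b)* For $l=1$, approximate $\Pi\log\eta$ in $L^1$ and take $B=0$. For $l\ge2$, consider the finitely many vector fields $v(\theta)=\Pi e_c$ and $v(\theta)=p_{c'}(\theta)\Pi e_c$. All have norm at most one. There are two cases.

Suppose that one of these fields has $|\langle r^\top v\rangle|\ge\sqrt{ak}$, evaluated at $\theta_{l-1}$. Use $F=\chi\cdot(\theta\pm\sqrt{ak}\,v)$ with the matching sign, and take $B=0$. Since $\tilde\ell$ is 1-smooth, the loss before truncation decreases by at least $ak/2$. The penalty on $B$ tends to $\nu ak/2$. The trace in (b) is at most $k$, so the bound follows.

Otherwise, use (3) and the identity, valid for one-hot $y$,

$$(y-p)(y-p)^\top-(\operatorname{diag}p-pp^\top)=\operatorname{diag}(y-p)-(y-p)p^\top-p(y-p)^\top .$$

They show that $\langle rr^\top\rangle-\langle C\rangle=O(\sqrt a)$ at $\theta_{l-1}$. Use $F=\chi(\theta)\theta$, and now evaluate $r_i$ and $C_i$ at $A^\top\phi_i$. Put $\bar R=\langle r_ir_i^\top\rangle$ and $\bar C=\langle C_i\rangle$. Up to approximation errors, both equal $R_{l-1}+O(\sqrt a+\zeta_l)$. Take

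$$B=\big(\langle\xi_ir_i^\top\rangle+\gamma B_0\big)(\bar C+\gamma)^{-1}.$$

In the rest of this proof, expectations are over the rough features and $B_0$. We have

$$\bar Q:=\mathbb EB^\top B=a(\bar C+\gamma)^{-1}(\bar R+\nu\gamma)(\bar C+\gamma)^{-1}.$$

The vector $B^\top\xi_i$ is the sum of two terms. Sample $i$ contributes a term of size $O(a)$. The rest is centered given $\xi_i$, has covariance $\bar Q+o(1)$, and has third absolute moment $O(a^{3/2})$. Taylor expansion shows that the expected objective exceeds the loss at $A^\top\phi_i$ by

$$-\mathbb E\operatorname{tr}\big[B^\top(\langle\xi_ir_i^\top\rangle+\gamma B_0)\big]+\tfrac12\operatorname{tr}[(\bar C+\gamma)\bar Q]+\frac{\nu ak}2+O(a^{3/2}).$$

The first two terms sum to $-\frac a2\operatorname{tr}[(\bar R+\nu\gamma)(\bar C+\gamma)^{-1}]$, which proves (b). ∎

## D Proofs of the main results

By the portmanteau theorem, it suffices to prove the results for limit networks.

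### D.1 The information identity

Let $\mathcal F_l$ be generated by $(x,\theta_1,\dots,\theta_l)$. Under $P_{\rm tr}$, put $\pi_l=\mathbb E[y\mid\mathcal F_l]$ and $H_l=H(y\mid\mathcal F_l)$. Let $\Delta_l$ be the divergence $\mathrm{KL}(P_{\rm tr}\|P_{\rm te})$ restricted to $\mathcal F_l$.

**Lemma D.1.** *For both losses, $Q_l\succ0$ and*

$$\Delta_l+H-H_l=\sum_{s\le l}I_s,\qquad\text{where}\quad0\le I_s-\frac a2\operatorname{tr}\big[R_s(R_s+\nu\gamma)^{-1}\big]\le\frac k2\|\tau_s\|^2.\tag{7}$$

**Proof.** Assume inductively that all coordinates of $\pi_{l-1}$ are positive. This holds for $\pi_0=\eta$.

We first show $R_l\succ0$. For the square loss, $r=(I+\tau_l)^{-1}(\bar y-g_l-G_l)$, which has a nondegenerate covariance given $\mathcal F_{l-1}$ and $G_l$. For the cross-entropy, $r$ is $y$ minus a strictly positive probability vector. So for $0\ne v\in V$, we have $v^\top r>0$ whenever $y$ selects a largest coordinate of $v$. In both cases $R_l\succ0$, and Lemma B.1(b) gives $Q_l\succ0$.

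Drop the index $l$. The map $\theta\mapsto G=\theta-g-\tau r(\theta,y)$ is a diffeomorphism with Jacobian $I+\tau C$. Let $n_Q$ be the density of $\mathcal N(0,Q)$. Given $y$ and the past, the training and test densities of $\theta$ are

$$n_Q(G)\det(I+\tau C)\qquad\text{and}\qquad n_Q(G+\tau r).\tag{8}$$

Both are positive, which closes the induction. The mean of their log-ratio is

$$I_l=\tfrac12\operatorname{tr}(\tau Q^{-1}\tau R)+\mathbb E\,G^\top Q^{-1}\tau r+\mathbb E\log\det(I+\tau C).$$

By Lemma B.1(b), $\tau Q^{-1}\tau=a(R+\nu\gamma)^{-1}$. By Gaussian integration by parts, the middle term is $-\mathbb E\operatorname{tr}[\tau C(I+\tau C)^{-1}]$. The eigenvalues $w$ of $\tau C$ lie in $[0,\|\tau\|]$, and

$$0\le\log(1+w)-\frac w{1+w}\le\frac{w^2}2 .$$

This proves the bounds on $I_l$.

By the chain rule, $\sum_{s\le l}I_s$ is the divergence between the two laws of $(x,y,\theta_1,\dots,\theta_l)$. Under $P_{\rm te}$, the law of $y$ given $\mathcal F_l$ is $\eta(x)$. Revealing $y$ last, the same divergence equals

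$$\Delta_l+\mathbb E\,\mathrm{KL}(\pi_l\|\eta)=\Delta_l+H-H_l .\qquad∎$$

### D.2 Proofs for Section 4

**Proof of Theorem 4.1.** Comparison with $W=0$ gives $\mathcal L_l\le J_l\le\frac12$. Hence $\zeta_l\le4/\varrho^2$. Iterate Lemma C.1(a), with $\varrho$ large and $\delta$ small. ∎

**Proof of Theorem 4.2.** For the cross-entropy, Lemma B.1(b) gives $\|\tau_l\|\le a/\gamma$. For the square loss, $\hat C_l=(I+\tau_l)^{-1}$, so $\|\tau_l\|\le a/(1-a)\le2a$. Since $\Delta_l\ge0$, (7) yields

$$H_l\ge H-\frac{lak}2(1+C_0a).$$

In an $\varepsilon$-collapsed layer, the true class attains the largest coordinate of $\theta_l$ on at least a $1-\varepsilon$ fraction of the points. This is a closed condition, so it passes to limit networks. There, ties have probability zero by (8). Fano's inequality gives $H_l\le h_2(\varepsilon)+\varepsilon\log k$, which contradicts the assumed bound on $l$. ∎

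### D.3 Proof of Theorem 5.1

Fix $T\in(t_n,t_*)$. Put $L=\lfloor T/a\rfloor$ and $\bar S=\|S(T)\|+1$. By compactness, there is $\sigma>0$ such that $\Gamma(S)\succeq2\sigma$ whenever $S\succeq0$ and $\|S\|\le\bar S+1$. When $\nu=0$, neither $\bar S$ nor $\sigma$ depends on $\gamma$.

For a limit network, define

$$\Sigma_l=\tau_lQ_l^{-1}\tau_l=a(R_l+\nu\gamma)^{-1},\qquad S_l=\sum_{s\le l}\Sigma_s,\qquad Y_l=\tau_lQ_l^{-1}G_l .$$

The vectors $Y_l\sim\mathcal N(0,\Sigma_l)$ are independent of each other and of $(x,y)$. Define $\Lambda^{(l)}$ by (1), with $S=S_l$ and $Z=\sum_{s\le l}Y_s$. Let $l^\circ$ be the first $l$ with $\|S_l\|>\bar S$, or $L$ if there is none.

*Step 1: the posterior.* Suppose that $\Sigma_s\preceq a/\sigma$ for all $s\le l$. Evaluate the training density (8) of layer $s$ at a candidate label $e_c$ in place of $y$. By (3), this replaces $G_s$ by $G_s+\tau_s(y-e_c+O(a))$, and changes the log-determinant by $O(a^2)$. The log-likelihood ratio of $e_c$ against $y$ is therefore

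$$Y_s^\top(e_c-y)-\tfrac12(e_c-y)^\top\Sigma_s(e_c-y)+O(a|Y_s|+a^2).$$

The errors sum to $O(\sqrt a)$ in $L^1$. By Bayes' rule,

$$\mathbb E\big|\Pi\log\pi_l-\Lambda^{(l)}\big|=O(\sqrt a),\qquad\mathbb E\operatorname{Cov}(y\mid\mathcal F_l)=\Gamma(S_l)+O(\sqrt a).\tag{9}$$

*Step 2: nondegeneracy.* By (3) and (5),

$$r(\theta_{l+1},y)=y-p\big(g_{l+1}(\theta_l)+G_{l+1}\big)+O(a).$$

The argument of $p$ is independent of $y$ given $\mathcal F_l$. Hence $R_{l+1}\succeq\mathbb E\operatorname{Cov}(y\mid\mathcal F_l)-O(a)$. For small $a$, induction on $l$ now shows that every $1\le l\le l^\circ$ satisfies (9) and

$$R_l\succeq\sigma,\qquad\Sigma_l\preceq a/\sigma,\qquad\|S_l\|\le\bar S+1 .$$

*Step 3: tightness, uniformly in $D$.* For $l\le l^\circ$, Assumption 3.1 and (9) bound $\mathbb E\log(1/\min_c\pi_{l,c})$ by a constant. Comparison with $W=0$ gives $\mathbb E\,\ell(\theta_l,y)\le\log K+O(a)$. Moreover,

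$$\mathbb E[\ell(\theta_l,y)\mid\mathcal F_l]\ge K^{-1/2}|\theta_l|\min_c\pi_{l,c}.$$

By Markov's inequality, there is a radius $\varrho$ with $\mathbb P(|\theta_l|\ge\varrho)\le a^2$ for all $1\le l\le l^\circ$. It depends neither on $D$ nor on the limit network. Apply Lemma C.1 with this $\varrho$ and $\delta=a^2$. We work on the resulting event, whose probability is at least $1-a^2$.

*Step 4: all information is spent on the label.* Lemma B.1(c) and (7) give

$$I_s+\mathcal L_s\le J_s+(1-\nu)\frac{ak}2+O(a^2).$$

With Lemma C.1(b), this gives $I_1+\mathcal L_1\le H+O(a)$. For $2\le s\le l^\circ$, it gives

$$I_s+\mathcal L_s-\mathcal L_{s-1}\le(1-\nu)\frac{a\gamma}2\operatorname{tr}(R_{s-1}+\gamma)^{-1}+O(a^{3/2}).$$

Let $\mathcal E_l=\mathbb E\,\mathrm{KL}(\pi_l\|p(\theta_l))$. By (3), $\mathcal L_l=H_l+\mathcal E_l+O(a)$. Sum over $s$ and use (7). For $l\le l^\circ$ we obtain

$$\Delta_l+\mathcal E_l\le\epsilon,\qquad\epsilon:=(1-\nu)\frac{\gamma kT}{2\sigma}+C_1\sqrt a.\tag{10}$$

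We choose the constant $C_1$, which may depend on $\gamma$, so that $\epsilon$ also bounds the errors in (3) and (9). Note that $\epsilon\to0$ in the narrow limit.

*Step 5: the differential equation.* Pinsker's inequality and (10) give $\mathbb E|p(\theta_l)-\pi_l|\le\sqrt{2\epsilon}$. By (3) and (9), $R_l=\Gamma(S_l)+O(\sqrt\epsilon)$. Hence

$$S_l-S_{l-1}=a\big(\Gamma(S_l)+\nu\gamma\big)^{-1}+O(a\sqrt\epsilon).$$

When $\nu=0$, the constants in this step do not depend on $\gamma$. The right side of (2) is Lipschitz on $\{S\succeq0:\|S\|\le\bar S+1\}$. The discrete Gronwall inequality gives $S_l=S(al)+O(\sqrt\epsilon)$ for $l\le l^\circ$. For small $\epsilon$, this implies $\|S_{l^\circ}\|<\bar S$. Thus $l^\circ=L$.

*Step 6: conclusion.* By Step 5, the law of $(x,y,\Lambda^{(l_1)},\dots,\Lambda^{(l_n)})$ converges to that of $(x,y,\Lambda_{t_1},\dots,\Lambda_{t_n})$. Also, $p(\theta_{l_j})-p(\Lambda^{(l_j)})\to0$ in $L^1$. The softmax is a homeomorphism from $V$ onto the open simplex, and the $\Lambda^{(l_j)}$ are tight. So $\theta_{l_j}-\Lambda^{(l_j)}\to0$ in probability, which proves part 1.

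By (10), the training and test laws of $(x,\theta_1,\dots,\theta_L)$ are within $\sqrt{\epsilon/2}$ in total variation. Under $P_{\rm te}$, the label has law $\eta(x)$ given these variables. This proves part 2.

The training cross-entropy equals $H_l+\mathcal E_l$. By (9), $H_{l_j}\to H(y\mid x,\Lambda_{t_j})$. By (7), (10) and Step 5, $H-H_{l_j}$ converges to the integral term in part 3. ∎

### D.4 Proofs of the corollaries

Suppose that the smallest eigenvalue of $S$ on $V$ tends to infinity. Then $S^{-1}(Sy+Z)\to\bar y$ in probability, so both $\Gamma(S)$ and $H(y\mid x,\Lambda)$ tend to zero. We use this fact twice.

**Proof of Corollary 5.2.** We have $S(t)=s(t)I_V$ for a scalar function $s$. For $K=2$ this holds because $\dim V=1$. For exchangeable classes, uniqueness in (2) forces $S(t)$ to commute with all permutations, and these act irreducibly on $V$.

Since $h(t)=H-kt/2$ is nonnegative, $t_*$ is finite. Hence $s(t)\to\infty$ and $h(t)\to0$ as $t\uparrow t_*$. This gives $t_*=2H/k$.

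By (1), $\Lambda_t/s(t)\to\bar y$ in probability. Theorem 5.1, applied at some $t<t_*$ close to $t_*$, gives the upper bound on $L_\varepsilon$. Theorem 4.2 gives the lower bound. ∎

**Proof of Corollary 5.3.** We have $(1+\gamma)^{-1}\preceq S'(t)\preceq\gamma^{-1}$. Hence $t_*=\infty$ and $\Gamma(S(t))\to0$. By (2), $\gamma S(t)/t\to I_V$. Substitute this in (1), and use that the diagonal of $\Pi$ is constant. Theorem 5.1 then gives the last assertion. ∎

**Proof of Corollary 6.1.** For $t>0$, the coordinates of $\Lambda_t$ are almost surely distinct. By Theorem 5.1, the limiting test error is the probability that the largest of them does not correspond to $y'$.

As $t\downarrow0$, $\Lambda_t\to\Pi\log\eta(x)$, which gives part 1. As $t\uparrow t_*$, a positive multiple of $\Lambda_t$ converges to $\bar y$, which gives part 2. The prediction then equals $y$ with probability tending to one. Since $(x,y)\sim P$ and $\mathbb P(y\ne y')=1-\mathbb E|\eta(x)|^2$, part 3 follows. ∎
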